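\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Riemannian stochastic variance reduced gradient\\ with few or no vector transports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
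Stochastic variance reduction on a Riemannian manifold combines gradients taken at different points, usually by one vector transport per iteration. This paper determines what these transports are worth. For an average of $N$ losses on a manifold of dimension $d$, each is worth $M=\min\{N,d\}$ gradient evaluations. We first show that the gradients of $O(d)$ losses can stand in for a transport. The resulting algorithm needs no transport and no inverse retraction, and it converges globally with a fixed step size. We then prove that this price is unavoidable, whatever the batches, weights, and step sizes. Near a minimizer, suppose that the Chebyshev method needs $k$ steps. With $T<k$ transports, the optimal number of gradient evaluations after the first pass is $M(k-1-T)+O(M^{2/3})$, for fixed conditioning and accuracy. If $T=0$ and $d\ge N+k$, no method saves even one evaluation over the full gradient Chebyshev method. For nonconvex problems, the transport-free complexity is determined up to a constant factor whenever $M\ge N^{2/3}$ and $d$ is at least of the order of the iteration count.
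\end{abstract}

\section{Introduction}

Many estimation tasks amount to minimizing an average of $N$ losses. Full gradient descent pays $N$ gradient evaluations for a step. Stochastic gradient descent pays one, but its noise does not vanish at a solution. The \emph{stochastic variance reduced gradient} (SVRG) algorithm \cite{JZ} cancels this noise with gradients computed at an earlier point, the snapshot. The limits of this idea in Euclidean space are described by the lower bounds in \cite{AB,WS}.

We consider the problem
\begin{equation}\label{prob}
\min_{w\in\cM} f(w):=\frac1N\sum_{n=1}^N f_n(w)
\end{equation}
on a Riemannian manifold $\cM$ of dimension $d$. Here the snapshot gradients lie in the wrong tangent space. Zhang, Reddi, and Sra \cite{ZRS} move them by parallel translation. Sato, Kasai, and Mishra \cite{SKM} use an inverse retraction and a vector transport. They prove that their algorithm, R-SVRG, converges globally with decaying step sizes and locally linearly with a fixed step size. Recursive estimators followed \cite{KSM,ZZS}. Han and Gao \cite{HG} showed that an $\eps$-critical point costs $O(N+N^{2/3}/\eps^2)$ gradients with R-SVRG and $O(N+N^{1/2}/\eps^2)$ with a recursive estimator. All of these algorithms transport a vector at every iteration, and the constants in \cite{SKM,HG} grow with the error of the transport.

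We ask how much of this machinery can be removed. Let $T$ count the occasions on which a method uses a vector transport or an inverse retraction. Let $Q$ count its gradient evaluations after one initial pass over the data, and put
\[
M:=\min\{N,d\},\qquad M_k:=\min\{N,d-k\}.
\]
We obtain three results.
\begin{enumerate}
\item Every transport in R-SVRG can be replaced by $O(M)$ gradient evaluations. The resulting algorithm converges globally with a fixed step size. For $d\le N^{2/3}$, it has the complexity of R-SVRG, without any constant that depends on a transport (Theorem~\ref{thm:gup}).
\item Finding an $\eps$-critical point requires $Q\ge M_k(k-1-T)$, where $k$ has the order of the iteration count of gradient descent (Theorem~\ref{thm:glow}).
\item Near a minimizer, the same inequality holds with $k$ equal to the iteration count of the Chebyshev method, even for strongly convex losses. Its leading term is attained for every $T$ (Theorem~\ref{thm:local}).
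\end{enumerate}

To our knowledge, no earlier lower bound counts transports. The Euclidean bounds let old gradients be reused freely, and the Riemannian bounds in \cite{CB,Cr} measure the effect of curvature on a single function. Closest in spirit is the result of Arjevani \cite{Ar} that variance reduction requires knowing which loss is sampled. On the algorithmic side, the transport-free SVRG of Jiang et al.\ \cite{JMSZ} subtracts gradients in an ambient space. It thus still carries a vector from the snapshot to every iterate, and our accounting charges for this. The closest algorithm is the Carath\'eodory sampling of Cosentino, Oberhauser, and Abate \cite{COA}. In Euclidean space, it descends along a reweighting of $d+1$ losses that reproduces the full gradient at the snapshot. Our reweighting is unbiased, is redrawn at each step, and has a variance bound independent of $d$. It is a calibration estimator in the sense of survey sampling \cite{DS}, built on a spectral sparsifier \cite{BSS}.

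The lower bounds use known chain functions \cite{Ne,WS,CDHS}. The new ingredient is a set of losses for which a short sequence of stochastic gradient steps cannot return close to its starting point unless all its steps are tiny. These bounds concern the intrinsic methods of Section~\ref{sec:model}. Like bounds under a linear span assumption, they restrict how vectors are formed, and they hold even if the method knows the problem. The hard instances are flat, so they owe nothing to curvature or to an inaccurate transport.

Section~\ref{sec:model} defines the class of methods, and Section~\ref{sec:alg} presents the algorithm. The global and local analyses are in Sections~\ref{sec:global} and~\ref{sec:local}. Three lemmas are proved in Appendix~\ref{app}.

\section{Riemannian optimization with a budget of vector transports}\label{sec:model}

Throughout, $\cM$ is complete and connected, and each $f_n$ is of class $C^2$. A \emph{retraction} is a smooth family of maps $R_w\colon T_w\cM\to\cM$ with $R_w(0)=w$ and $\mathrm DR_w(0)=\mathrm{id}$. A \emph{vector transport} is a family of linear maps $\cT_\eta\colon T_w\cM\to T_{R_w(\eta)}\cM$ with $\cT_0=\mathrm{id}$. On $\RR^d$ we always take $R_w(\xi)=w+\xi$ and $\cT_\eta=\mathrm{id}$.

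\begin{definition}\label{def:run}
A \emph{run} stores points $w$, each with a subspace $V_w\subset T_w\cM$. Initially only $w_0$ is stored, and $V_{w_0}$ is spanned by the $N$ gradients at $w_0$. The run is a finite sequence of operations of three kinds.
\begin{enumerate}
\item[(G)] \emph{Gradient.} For a stored $w$ and an index $n$, adjoin $\grad f_n(w)$ to $V_w$.
\item[(R)] \emph{Retraction.} For a stored $w$ and $\xi\in V_w$, store $w'=R_w(\xi)$. If $w'$ is new, set $V_{w'}=\{0\}$ and call $w$ its parent.
\item[(T)] \emph{Transport round.} Do the following any number of times: choose stored points $w,w'$ and $\eta$ with $R_w(\eta)=w'$, adjoin $\eta$ to $V_w$, and adjoin $\cT_\eta(V_w)$ to $V_{w'}$.
\end{enumerate}
The output is a stored point. The numbers of operations (G) and (T) are denoted by $Q$ and $T$. A method has budget $(Q,T)$ if none of its runs exceeds these numbers.
\end{definition}

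The choices in a run are unrestricted. They may involve randomization, line searches, signed weights, arbitrarily long steps, and returns to earlier points. Function values and inner products are free. An inner iteration of R-SVRG is one round, and so is an iteration of a recursive, momentum, or quasi-Newton method. Inverse retractions must be charged, since they can imitate a transport. Our upper bounds use only one inverse retraction and one transported vector per round.

It is tempting to think that a step without a transport is useful only if it uses all $N$ losses. This is false. Suppose that the $f_n$ are quadratics on $\RR^d$ with a common Hessian $H$. Run gradient descent on $f_1$ alone, with step size $\alpha$, from both $w_0$ and $w_0-\nabla f(w_0)$. The two trajectories differ by $(I-\alpha H)^t\nabla f(w_0)$. A single round therefore brings a whole Krylov space to $w_0$, and $k$ full gradient steps are reproduced with $Q\le2k$ and $T=1$. A lower bound has to exclude all such devices.

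\section{Transport-free Riemannian stochastic variance reduced gradient algorithm}\label{sec:alg}

\subsection{Variance reduced gradient with vector transport}

Let $\tilde w$ be the snapshot, and write $g_n=\grad f_n(\tilde w)$ and $\bar g=\grad f(\tilde w)$. At a point $w$, fix a linear map $\mathcal A\colon T_{\tilde w}\cM\to T_w\cM$. Draw independent uniform indices $i_1,\dots,i_b$ and set
\begin{equation}\label{xi}
\xi=\frac1b\sum_{j=1}^b\grad f_{i_j}(w)-\mathcal A\Big(\frac1b\sum_{j=1}^b g_{i_j}-\bar g\Big).
\end{equation}
By linearity and independence,
\begin{equation}\label{var}
\EE[\xi]=\grad f(w),\qquad
\EE\|\xi-\grad f(w)\|^2\le\frac1{bN}\sum_{n=1}^N\|\grad f_n(w)-\mathcal Ag_n\|^2 .
\end{equation}
R-SVRG takes $\mathcal A=\cT_\eta$ with $R_{\tilde w}(\eta)=w$.

\subsection{Proposed transport-free variant}

A frame of vector fields defines a transport: expand a vector in the frame at $\tilde w$, and reuse the coefficients at $w$ \cite{HAG}. We take the gradients of a few losses as the frame. They are selected by the following result.

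\begin{proposition}[\cite{BSS}]\label{bss}
Let $v_1,\dots,v_N\in\RR^p$, $q>1$, and $\varrho=(\sqrt q+1)/(\sqrt q-1)$. There are weights $\pi_n\ge0$, at most $\lceil qp\rceil$ of them nonzero, such that
\[
\frac1N\sum_nv_nv_n^\top\preceq\sum_n\pi_nv_nv_n^\top\preceq\frac{\varrho^2}N\sum_nv_nv_n^\top .
\]
They can be computed in deterministic polynomial time.
\end{proposition}

Apply this to $v_n=(1,g_n)\in\RR\oplus T_{\tilde w}\cM$. The two diagonal blocks give
\begin{equation}\label{weights}
\sum_n\pi_n\le\varrho^2,\qquad
\Sigma:=\frac1N\sum_ng_ng_n^\top\preceq S:=\sum_n\pi_ng_ng_n^\top .
\end{equation}
With $S^+$ denoting the pseudoinverse, define
\begin{equation}\label{G}
\cG_w(v):=\sum_n\pi_n\langle g_n,S^+v\rangle_{\tilde w}\,\grad f_n(w).
\end{equation}
For $\mathcal A=\cG_w$, the vector \eqref{xi} is a linear combination of at most $\min\{N,\,b+\lceil q(d+1)\rceil\}$ gradients at $w$. Only scalars pass from $\tilde w$ to $w$, so no operation (T) is needed.

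\begin{lemma}\label{lem:var}
If $\|\Hess f_n\|\le\beta$ for all $n$ along a minimizing geodesic from $\tilde w$ to $w$, then
\[
\frac1N\sum_{n=1}^N\|\grad f_n(w)-\cG_w(g_n)\|^2\le(1+\varrho)^2\beta^2\dist(\tilde w,w)^2 .
\]
\end{lemma}

The bound involves neither the dimension nor the size or conditioning of the $g_n$. The method is summarized in Algorithm~\ref{alg}. We count gradients and transports only. The weights require additional linear algebra at each snapshot, and we make no claim about running time.

\begin{algorithm}
\caption{Transport-free R-SVRG for Problem \eqref{prob}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Epoch length $m$, batch size $b$, step size $\alpha$, $q>1$, and $\tilde w^0=w_0$.
\FOR{$s=1,2,\dots$}
\STATE Evaluate all gradients at $w_0^s=\tilde w^{s-1}$ and compute the weights in \eqref{weights}.
\FOR{$t=1,\dots,m$}
\STATE Form $\xi_t^s$ by \eqref{xi} at $w=w_{t-1}^s$, with $\mathcal A=\cG_w$ and a fresh batch.
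\STATE Set $w_t^s=R_{w_{t-1}^s}(-\alpha\xi_t^s)$.
\ENDFOR
\STATE Set $\tilde w^s=w_m^s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Global complexity analysis}\label{sec:global}

\subsection{Global convergence without vector transport}

\begin{assumption}\label{ass:global}
We have $f(w_0)-\inf f\le\Delta$. There are constants $\beta$, $\nu$, and $L\ge\nu\beta$ such that, for all $n$, $w\in\cM$, and $\xi\in T_w\cM$,
\begin{gather*}
\|\Hess f_n(w)\|\le\beta,\qquad \dist(w,R_w(\xi))\le\nu\|\xi\|,\\
f(R_w(\xi))\le f(w)+\langle\grad f(w),\xi\rangle+\tfrac L2\|\xi\|^2 .
\end{gather*}
\end{assumption}

Such constants exist on every compact manifold, by Taylor's theorem for $\|\xi\|\le1$ and by boundedness for $\|\xi\|\ge1$. For the exponential mapping, the Hessian bound gives the other two with $\nu=1$ and $L=\beta$.

\begin{theorem}\label{thm:gup}
Suppose Assumption~\ref{ass:global}, and run Algorithm~\ref{alg} with $q=4$, $m=\lceil N^{1/3}\rceil$, $b=m^2$, and $\alpha=1/(4L)$. Then
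\begin{equation}\label{sum}
\sum_{s=1}^\infty\sum_{t=1}^m\EE\|\grad f(w_{t-1}^s)\|^2\le6L\Delta .
\end{equation}
In particular, $\grad f(w_t^s)\to0$ almost surely. A point $w$ drawn uniformly from the first $K=\lceil6L\Delta/\eps^2\rceil$ iterates satisfies $\EE\|\grad f(w)\|^2\le\eps^2$, with budget $Q=O((N^{2/3}+M)K)$ and $T=0$.
\end{theorem}

\begin{proof}
Given Lemma~\ref{lem:var}, the argument is standard; see \cite{HG}. Fix an epoch, and put $X=\sum_t\EE\|\xi_t\|^2$ and $Y=\sum_t\EE\|\grad f(w_{t-1})\|^2$. The triangle and Cauchy--Schwarz inequalities give $\EE\dist(\tilde w,w_{t-1})^2\le\nu^2\alpha^2(t-1)X$. Since $\varrho=3$, \eqref{var} and Lemma~\ref{lem:var} yield
\[
X-Y\le\frac{16\beta^2\nu^2\alpha^2}{m^2}\sum_{t=1}^m(t-1)X\le\frac X2 .
\]
Hence $X\le2Y$. The epoch therefore lowers $\EE f$ by at least $\alpha Y-L\alpha^2X/2\ge3Y/(16L)$. Summing over epochs proves \eqref{sum}, so the series of squared gradient norms is finite almost surely. A step costs at most $\min\{N,m^2+4(d+1)\}$ gradients, and the snapshots after the first cost at most $KN/m$ in total.
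\end{proof}

If moreover $\|\grad f\|^2\ge2\sigma(f-\inf f)$, then restarting from a random one of the first $\lceil6L/\sigma\rceil$ iterates halves the expected optimality gap. Convergence is then linear. The centroid and PCA experiments in \cite{SKM} have $(N,d)=(10^3,6)$ and $(10^4,75)$, so both lie in the range $d\le N^{2/3}$.

\subsection{Lower bound with a budget of vector transports}

We work on $\RR^d=\RR^k\times\RR^{d-k}$, with $1\le k<d$, points $w=(x,z)$, and $w_0=0$. Let $E_j\subset\RR^k$ be the span of the first $j$ basis vectors $e_1,\dots,e_j$. The coordinates of $x$ will be discovered one at a time, and only from points where $z$ is small.

\begin{definition}
A smooth function $\Psi\colon\RR^d\to\RR$ is a \emph{gated chain} with gate $U\subset\RR^d$ and threshold $\gamma>0$ if the following hold for some $G>0$, $\sigma_0\ge0$, and $\omega\in\RR$.
\begin{enumerate}
\item[(i)] On $U$, we have $\|z\|\le G$ and $\|\nabla\Psi\|\le G$.
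\item[(ii)] Outside $U$, we have $\nabla\Psi(x,z)=(\sigma_0x-\omega e_1,0)$.
\item[(iii)] If $(x,z)\in U$, $x\in E_j$, and $|x_j|\le\gamma$, then $\nabla_x\Psi(x,z)\in E_j$.
\end{enumerate}
\end{definition}

For $\lambda,A>0$ and a matrix $a\in\RR^{N\times(d-k)}$ with zero column sums, define
\begin{equation}\label{fn}
f_n(x,z)=\Psi(x,z)+\frac\lambda2\|z\|^2+\sum_{l=1}^{d-k}a_{nl}\Big(Az_l+\frac{z_l^2}2\Big).
\end{equation}
The average is $f=\Psi+\frac\lambda2\|z\|^2$, and no Hessian depends on $A$. In the variable $y=z/A$,
\begin{equation}\label{un}
A^{-1}\nabla_zf_n=u_n(y)+A^{-1}\nabla_z\Psi,\qquad u_n(y)_l:=\lambda y_l+a_{nl}(1+y_l).
\end{equation}
The next lemma says that steps along the fields $u_n$ form no short loops at the origin.

\begin{lemma}\label{lem:loop}
For each $\lambda$ there is a matrix $a$, with zero column sums and arbitrarily small entries, such that for every $\delta>0$ some $\rho>0$ has the following property. Let $c_1,\dots,c_\ell\in\RR^N$ be nonzero vectors with fewer than $M_k$ nonzero entries in total, and let
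\[
y_t=y_{t-1}-\sum_nc_{tn}\big(u_n(y_{t-1})+p_t\big),\qquad t=1,\dots,\ell,
\]
where $p_t=0$ for $t\ge2$. If $\|y_0\|$, $\|y_\ell\|$, and $\|p_1\|$ are at most $\rho$, then $\|c_t\|_1\le\delta$ for all $t$.
\end{lemma}

\begin{proposition}\label{prop:gate}
Let $\Psi$ be a gated chain, let $a$ be as in Lemma~\ref{lem:loop}, and let $A$ be sufficiently large. Every run on the losses \eqref{fn} that stores a point of $U$ with $|x_k|>\gamma$ satisfies
\[
Q\ge M_k(k-1-T).
\]
\end{proposition}

\begin{proof}
Put $\delta=\gamma/(M_k(G+\sigma_0\gamma))$, take $\rho$ from Lemma~\ref{lem:loop}, and let $A\ge G/\rho$. Number the operations from $1$. Let $t_j$ be the first one that stores a point of $U$ with $|x_j|>\gamma$.

Consider a point stored before $t_j$ that has $x\in E_j$. By (ii) and (iii), all gradients at this point have their $x$-parts in $E_j$. The operations (R) and (T) form only sums and differences. By induction, every point and vector stored up to and including operation $t_j$ has its $x$-part in $E_j$. Since $t_k$ is finite, it follows that $t_1<\dots<t_k$.

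It suffices to show, for $1\le j<k$, that the interval $(t_j,t_{j+1}]$ contains an operation (T) or at least $M_k$ operations (G). Suppose that it contains neither. Start from the point stored at $t_{j+1}$, and pass to parents as long as they were first stored at time $t_j$ or later. In forward order this gives a path $w^{(0)},\dots,w^{(i)}$ that ends in $U$ with $|x_{j+1}|>\gamma$.

The parent of $w^{(0)}$ was stored before $t_j$. Between $t_j$ and $t_{j+1}$, its subspace gains only its own gradients, whose $x$-parts lie in $E_j$. Hence $w^{(0)}$ has $x\in E_j$. By (ii), this remains true up to and including the first point of the path in $U$. At that point, $x_{j+1}=0$.

Each point of the path was stored at time $t_j$ or later, with the zero subspace. Thus each step of the path is a nonzero combination $-\sum_nc_n\nabla f_n$ of gradients evaluated at its initial point during the interval. The coefficient vectors have fewer than $M_k$ nonzero entries in total. Cut the part of the path after its first visit to $U$ at all later visits to $U$. By (i), (ii), and \eqref{un}, each piece satisfies the hypotheses of Lemma~\ref{lem:loop}, with $y=z/A$ and $p_1=A^{-1}\nabla_z\Psi$. So all these steps have $\|c\|_1\le\delta$.

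While $|x_{j+1}|\le\gamma$, we have $|\partial f_n/\partial x_{j+1}|\le G+\sigma_0\gamma$, and such a step changes $x_{j+1}$ by at most $\gamma/M_k$. There are fewer than $M_k$ steps. Hence $|x_{j+1}|\le\gamma$ at the end of the path, a contradiction.
\end{proof}

We apply this to the function of Carmon et al.\ \cite{CDHS}; see also \cite[Lemma~2]{ACD}.

\begin{proposition}[\cite{CDHS,ACD}]\label{prop:F}
For each $k$ there is a smooth $F\colon\RR^k\to\RR$ with $|F|\le12k$, $\|\nabla F\|\le23\sqrt k$, and $\|\nabla^2F\|\le152$, such that the following hold. If $x\in E_j$ and $|x_j|\le1/2$, then $\nabla F(x)\in E_j$. If $|x_k|\le1$, then $\|\nabla F(x)\|>1$.
\end{proposition}

\begin{theorem}\label{thm:glow}
There is a universal constant $c_0>0$ with the following property. Let $\beta,\Delta,\eps>0$, and suppose that $k=\lfloor c_0\beta\Delta/\eps^2\rfloor$ satisfies $2\le k<d$. Then some problem on $\RR^d$ satisfies Assumption~\ref{ass:global} with $\nu=1$ and $L=\beta$, and every run that stores a point with $\|\nabla f\|\le\eps$ has $Q\ge M_k(k-1-T)$.
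\end{theorem}

\begin{proof}
Fix a smooth $\chi_0\colon\RR\to[0,1]$ that equals $1$ on $(-\infty,0]$, vanishes on $[1,\infty)$, and has $|\chi_0'|\le2$. Put $D=10\sqrt k$ and
\[
\Psi(x,z)=\chi_0(\|z\|/D-1)\,F(x).
\]
This is a gated chain with $U=\{\|z\|\le2D\}$, $\gamma=1/2$, and $\sigma_0=\omega=0$. Define $f_n$ by \eqref{fn} with $\lambda=1$, and with $a$ and $A$ as in Proposition~\ref{prop:gate}, where $|a_{nl}|\le1$.

The first and second derivatives of the cutoff are $O(k^{-1/2})$ and $O(k^{-1})$. Hence $\|\nabla^2f_n\|\le\beta_0$ for a universal $\beta_0$. Also $f(0)-\inf f\le24k$. If $\|z\|\ge D$, then $\|\nabla_zf\|\ge D-24k/D>1$. A point with $\|\nabla f\|\le1$ therefore has $\|z\|<D$, and then $|x_k|>1$. Proposition~\ref{prop:gate} applies to any run that stores such a point.

Finally, replace $f_n(w)$ by $(\beta_0\eps^2/\beta)f_n(\beta w/(\beta_0\eps))$, which rescales all runs. Gradients are multiplied by $\eps$, the Hessian bound becomes $\beta$, and the initial gap is at most $\Delta$ if $c_0=1/(24\beta_0)$.
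\end{proof}

Theorems~\ref{thm:gup} and~\ref{thm:glow} combine as follows.

\begin{corollary}
Let $M\ge N^{2/3}$, $2\le k\le d/2$, and $T\le(k-1)/2$. Over problems satisfying Assumption~\ref{ass:global} with $L=\beta$, the least budget that guarantees $\EE\|\grad f\|^2\le\eps^2$ is $Q=\Theta(M\beta\Delta/\eps^2)$. It is attained by Algorithm~\ref{alg}.
\end{corollary}

By contrast, a recursive estimator with $O(k)$ transports needs only $O(N+\sqrt N\,k)$ gradients on the instance of Theorem~\ref{thm:glow} \cite{ZZS,HG}.

\section{Local complexity analysis}\label{sec:local}

Near a nondegenerate minimizer, the trade-off can be found with its exact leading constant.

\subsection{Assumptions and an existing lemma}

Fix $0<\sigma<\beta\le\Lambda$. The next assumption expresses, through a parameter $0<\tau\le1/2$, that the starting point is close to a minimizer.

\begin{assumption}\label{ass:local}
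Let $w^*$ be a local minimizer and $r=\dist(w_0,w^*)>0$. The ball $\Omega$ of radius $r/\tau$ about $w^*$ is geodesically convex and lies in a normal chart at $w^*$. Identify points and vectors with their coordinates, and let $|\cdot|$ be the coordinate norm. There is a symmetric matrix $H$ with spectrum in $[\sigma,\beta]$ such that, for all $w\in\Omega$, all $n$, and all $\xi\in T_w\cM$:
\begin{enumerate}
\item[(a)] $\|\Hess f_n(w)\|\le\beta$ and $|\xi|\le2\|\xi\|_w$;
\item[(b)] $\eta=R_{w_0}^{-1}(w)$ is defined, and $\|\grad f_n(w)-\cT_\eta\grad f_n(w_0)\|\le\Lambda\dist(w_0,w)$;
\item[(c)] $|\grad f(w)-Hw|\le\tau\sigma r$;
\item[(d)] $|R_w(\xi)-w-\xi|\le\tau r$ whenever $|w|+|\xi|\le r/(2\tau)$.
\end{enumerate}
\end{assumption}

Suppose that $\Hess f(w^*)\succeq\sigma I$, that $\|\Hess f_n(w^*)\|<\beta$, and that $\cT$ is smooth. By Taylor's theorem, the assumption then holds for any given $\tau$ once $r$ is small enough, with $\Lambda$ independent of $\tau$. The constant $\Lambda$ corresponds to $\beta+\mu C\theta$ in the notation of \cite{SKM}.

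Let $C_k$ be the Chebyshev polynomial of degree $k$, and put
\[
\eps_k=\eps_k(\sigma,\beta):=1\Big/C_k\Big(\frac{\beta+\sigma}{\beta-\sigma}\Big).
\]
Let $\alpha_1,\dots,\alpha_k\le1/\sigma$ be the reciprocals of the Chebyshev nodes of $[\sigma,\beta]$. Then $\big|\prod_t(1-\alpha_t\lambda)\big|\le\eps_k$ on this interval \cite{Yo}. Gradient descent with these step sizes is the \emph{Chebyshev method}. For large $\beta/\sigma$ and small $\eps$, it reaches relative distance $\eps$ in about $\frac12\sqrt{\beta/\sigma}\log(2/\eps)$ steps. Its optimality rests on the following classical fact; see \cite{Ne}.

\begin{lemma}\label{lem:jacobi}
Let $k\ge2$ and $0<\sigma'<\beta'$. There are a symmetric tridiagonal $k\times k$ matrix $J$ with spectrum in $[\sigma',\beta']$, a unit vector $x^*$, and $\omega\in\RR$ such that $Jx^*=\omega e_1$ and $|x_k^*|\ge\eps_{k-1}(\sigma',\beta')$.
\end{lemma}

\subsection{Local complexity with retraction and vector transport}

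Let $Q^*(T)$ be the least $Q$ for which some method with budget $(Q,T)$ has the following property. On every problem with $N$ losses and dimension $d$ that satisfies Assumption~\ref{ass:local}, its output lies within $\eps r$ of $w^*$ with probability at least $9/10$. We write $x_+=\max\{x,0\}$.

\begin{theorem}\label{thm:local}
Let $k\ge2$ and $\eps_k<\eps<\eps_{k-1}$. There are $\tau_0,c_1>0$, depending only on $\beta/\sigma$, $\Lambda/\sigma$, and $\eps$, such that for all $\tau\le\tau_0$, $N\ge1$, $d>k$, and $T\ge0$,
\[
M_k\,(k-1-T)_+\ \le\ Q^*(T)\ \le\ M\,(k-1-T)_++c_1M^{2/3}.
\]
The lower bound holds for every successful run on a single problem on $\RR^d$, whose losses are smooth and satisfy $\sigma I\preceq\nabla^2f_n\preceq\beta I$ everywhere.
\end{theorem}

Since $M_k\ge M-k$, each of the first $k-1$ transports saves $M$ gradient evaluations to leading order.

\begin{proof}
\emph{Lower bound.} Choose $\sigma<\sigma_0<\sigma'<\beta'<\beta$ with $\eps':=\eps_{k-1}(\sigma',\beta')>\eps$, and take $J,x^*,\omega$ from Lemma~\ref{lem:jacobi}. The Cholesky factorization gives
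\[
J-\sigma_0I=\sum_{i=1}^kv_iv_i^\top,\qquad v_i\in\mathrm{span}(e_i,e_{i+1}),\quad\|v_i\|^2\le\beta,
\]
where $e_{k+1}=0$. As in \cite{WS}, we flatten each square near zero. Let $\phi$ be smooth and even with $0\le\phi''\le1$, such that $\phi(s)=0$ for $|s|\le\gamma\sqrt\beta$ and $\phi''(s)=1$ for $|s|\ge2\gamma\sqrt\beta$. Then $\Phi(x)=\sum_i\phi(\langle v_i,x\rangle)$ satisfies
\begin{equation}\label{Phi}
0\preceq\nabla^2\Phi\preceq J-\sigma_0I,\qquad\|\nabla\Phi(x)-(J-\sigma_0I)x\|\le2k\beta\gamma .
\end{equation}
With $D=2+2/\tau$ and $B\ge1$, put
\[
\chi(w)=\chi_0\big(B^{-1}\log(\|w\|/D)\big),\qquad
\Psi(w)=\frac{\sigma_0}2\|x\|^2-\omega x_1+\chi(w)\Phi(x),
\]
where $\chi(0)=1$. This is a gated chain with gate $U=\{\|w\|\le De^B\}$ and threshold $\gamma$. Conditions (i) and (ii) are clear. For (iii), let $x\in E_j$ and $|x_j|\le\gamma$. Then $\phi'(\langle v_i,x\rangle)=0$ for $i\ge j$, so $\nabla\Phi(x)\in E_j$. Moreover, $\nabla_x\chi$ is a multiple of $x$.

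Define $f_n$ by \eqref{fn} with $\lambda=\sigma'$. We have $\|\nabla\chi\|=O(B^{-1}\|w\|^{-1})$ and $\|\nabla^2\chi\|=O(B^{-1}\|w\|^{-2})$, while $0\le\Phi\le\beta\|x\|^2$ and $\|\nabla\Phi\|\le\beta\|x\|$. Hence $\nabla^2(\chi\Phi)=\chi\nabla^2\Phi+O(\beta/B)$. For large $B$ and small $a$, every $\nabla^2f_n$ therefore has its spectrum in $[\sigma,\beta]$.

Let $\bar w=(x^*,0)$ and $H=\mathrm{diag}(J,\sigma'I)$. By \eqref{Phi}, $\nabla f(w)=H(w-\bar w)+O(\gamma)$ on the ball $\|w\|\le D$. Strong convexity gives $\|w^*-\bar w\|=O(\gamma)$, so $r=1+O(\gamma)$. For small $\gamma$, this ball contains $\Omega$, and (c) holds in coordinates centered at $w^*$. Conditions (a), (b), and (d) are immediate. A point within $\eps r$ of $w^*$ lies in $U$ and has
\[
|x_k|\ge\eps'-\eps-O(\gamma)>\gamma
\]
for small $\gamma$. Choosing $A$ last, we conclude by Proposition~\ref{prop:gate}.

\emph{Upper bound.} Take $w_0$ as the only snapshot, and set $w_t=R_{w_{t-1}}(-\alpha_t\xi_t)$ for $t=1,\dots,k$. Here $\xi_1=\grad f(w_0)$. The other $\xi_t$ are given by \eqref{xi} with fresh batches. Use $\mathcal A=\cT_\eta$ in $\min\{T,k-1\}$ of these steps, and $\mathcal A=\cG_w$ with $q=1+M^{-1/3}$ in the rest. Then $\varrho\le6M^{1/3}$. By \eqref{var}, (b), and Lemma~\ref{lem:var}, the conditional variance of $\xi_t$ is at most $\Gamma^2\dist(w_0,w_{t-1})^2/b$ when $w_{t-1}\in\Omega$, where $\Gamma=7M^{1/3}\Lambda$. Put
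\[
K=\max_{t\le k}\sum_{i=1}^{t+1}\max_{\lambda\in[\sigma,\beta]}\prod_{j=i}^t|1-\alpha_j\lambda|,\qquad
\vartheta=\frac{\eps-\eps_k}K\le1,\qquad
b=\Big\lceil\frac{640\,k\,\Gamma^2K^2}{\sigma^2\vartheta^2}\Big\rceil .
\]

Write $w_t=(I-\alpha_tH)w_{t-1}+\zeta_t$, and suppose that $|\zeta_i|\le\vartheta r$ for all $i<t$. Unrolling the recursion gives $|w_{t-1}|\le Kr$. Thus $\dist(w_0,w_{t-1})\le2Kr$, and $w_{t-1}\in\Omega$ for small $\tau_0$. By (a) and Markov's inequality,
\[
|\xi_t-\grad f(w_{t-1})|\le\sigma\vartheta r/2
\]
with conditional probability at least $1-1/(10k)$. In that case, $|\alpha_t\xi_t|\le(K\beta/\sigma+1)r$. For small $\tau_0$, (c) and (d) then give $|\zeta_t|\le\vartheta r/2+2\tau r\le\vartheta r$. With probability at least $9/10$ this holds for all $t$, and then $|w_k|\le\eps_kr+K\vartheta r=\eps r$.

A step with $\cT_\eta$ costs at most $b=O(M^{2/3})$ gradients. A step with $\cG_w$ costs at most $\min\{N,b+\lceil q(d+1)\rceil\}\le M+4M^{2/3}+b$. Adding these costs proves the claim.
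\end{proof}

The constant $c_1$ is polynomial in $k$, $K$, $\Lambda/\sigma$, and $1/(\eps-\eps_k)$. The number $K$ depends on the order of the step sizes. When $k$ is a power of two, a suitable order gives $K=O((\beta/\sigma)^{1.73})$ \cite{AGZ}.

Because $A$ is large, the losses of the hard problem have large gradients at $w^*$. Replacing $f_n(w)$ by $s^2f_n(w/s)$ multiplies these gradients and $r$ by $s$ and preserves everything else. The lower bound is therefore compatible with any prescribed positive bound on the gradients, provided that the start is close enough to $w^*$. Our proof obtains $A$ by compactness and does not estimate it.

\subsection{Local complexity with retraction only}

No step of the method above evaluates more than $N$ gradients. Hence $Q^*(0)\le N(k-1)$, and in high dimension the two bounds coincide.

\begin{corollary}
In the setting of Theorem~\ref{thm:local}, let $d\ge N+k$. Then $Q^*(0)=N(k-1)$. Including the first pass, a method without vector transports and inverse retractions needs exactly the $Nk$ gradient evaluations of the Chebyshev method.
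\end{corollary}

\section{Conclusion}

A vector transport in R-SVRG can be traded for about $\min\{N,d\}$ gradient evaluations, and in the worst case no intrinsic method obtains a better rate of exchange. When $d\le N^{2/3}$, the transport and the inverse retraction can be dropped without changing the order of the global complexity bound of R-SVRG. When the dimension is large compared with $N$, variance reduction without them is impossible. We leave open whether a transport-free method attains the $N^{1/2}$ rate of recursive estimators in low dimension, and how small the constant $A$ can be taken.

\appendix
\section{Proofs of lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $P$ be parallel translation along the geodesic, and put $d_n=\grad f_n(w)-Pg_n$. Then $\|d_n\|\le\beta\dist(\tilde w,w)$. By \eqref{weights}, each $g_n$ lies in the range of $S$, so $\sum_j\pi_j\langle g_j,S^+g_n\rangle g_j=g_n$. In orthonormal bases, let $W$ and $Z$ be the matrices with columns $\sqrt{\pi_j}\,g_j$ and $\sqrt{\pi_j}\,d_j$. Then $S=WW^\top$ and
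\[
\grad f_n(w)-\cG_w(g_n)=d_n-ZW^\top S^+g_n .
\]
Since $\Sigma\preceq S$ and $W^\top S^+W$ is an orthogonal projector,
\[
\frac1N\sum_n\|ZW^\top S^+g_n\|^2=\tr(ZW^\top S^+\Sigma S^+WZ^\top)\le\tr(ZZ^\top)\le\varrho^2\beta^2\dist(\tilde w,w)^2 .
\]
The triangle inequality for the root mean square finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
If $M_k=1$, there is nothing to prove, so let $M_k\ge2$. We compactify the coefficients and then count dimensions, as in the hitting set argument of Heintz and Schnorr \cite{HS}.

There are finitely many choices of $\ell$ and of the supports $I_1,\dots,I_\ell$ of the $c_t$. Fix one. Let $\Theta$ be the set of sequences of unit vectors $(h_t,\hat c_t)\in\RR\times\RR^{I_t}$, $t=1,\dots,\ell$. It is a product of spheres, of dimension $\sum_t|I_t|\le M_k-1$. For a point of $\Theta$, define polynomials in $X\in\RR^N$ by $P_0=0$ and
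\begin{equation}\label{P}
P_t=\Big(h_t-\sum_n\hat c_{tn}(\lambda+X_n)\Big)P_{t-1}-h_1\cdots h_{t-1}\sum_n\hat c_{tn}X_n .
\end{equation}

Let $\Theta^*\subset\Theta$ be the set where some $\hat c_t$ is nonzero. On $\Theta^*$ we have $P_\ell\ne0$. Indeed, at the first $t$ with $\hat c_t\ne0$, we have $P_{t-1}=0$ and $h_1\cdots h_{t-1}=\pm1$, so $P_t$ has degree one. A later step with $\hat c_t=0$ multiplies the polynomial by $\pm1$. A later step with $\hat c_t\ne0$ raises its degree by one. Moreover, $P_\ell$ involves at most $N-1$ of the variables. So it does not vanish identically on the hyperplane $\mathcal H=\{X:\sum_nX_n=0\}$, and its zero set in $\mathcal H$ has dimension at most $N-2$.

Consider the pairs consisting of a point of $\Theta^*$ and a matrix $a$ whose columns $a_{\cdot l}\in\mathcal H$ are all zeros of $P_\ell$. They form a semialgebraic set. Adding the dimensions of base and fiber \cite{BCR}, we find that its dimension is at most
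\[
M_k-1+(d-k)(N-2)<(d-k)(N-1)=\dim\mathcal H^{d-k}.
\]
Its projection to $\mathcal H^{d-k}$ is therefore a null set. Choose $a$, as small as desired, outside these finitely many null sets. Then $\max_l|P_\ell(a_{\cdot l})|$ is continuous on $\Theta$ and positive on $\Theta^*$.

Now take a sequence as in the statement, and put $(h_t,\hat c_t)=(1,c_t)/\|(1,c_t)\|$. The numbers $h_1\cdots h_t\,y_{t,l}$ obey the recursion \eqref{P} at $X=a_{\cdot l}$, except for the initial value $y_{0,l}$ and the additional term $-p_{1,l}\sum_n\hat c_{1n}$ at $t=1$. All coefficients of this recursion are bounded on $\Theta$. Hence
\[
P_\ell(a_{\cdot l})=h_1\cdots h_\ell\,y_{\ell,l}+O(\rho)=O(\rho),
\]
uniformly on $\Theta$. If some $\|c_t\|_1$ exceeds $\delta$, our point lies in the compact subset of $\Theta^*$ where $\max_t\|\hat c_t\|\ge\delta/\sqrt{N+\delta^2}$. There $\max_l|P_\ell(a_{\cdot l})|$ has a positive minimum. This is a contradiction for small $\rho$. Take the least such $\rho$ over the choices of supports.
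\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jacobi}]
Put $\eps'=\eps_{k-1}(\sigma',\beta')$. The polynomial $C_{k-1}\big((\beta'+\sigma'-2\lambda)/(\beta'-\sigma')\big)$ equals $(-1)^{i-1}$ at points $\lambda_1<\dots<\lambda_k$ of $[\sigma',\beta']$. Let $L_i$ be the Lagrange basis for these points. The sign of $L_i(0)$ is $(-1)^{i-1}$, so interpolation at $0$ gives $\sum_i|L_i(0)|=1/\eps'$.

Let $J=\mathrm{diag}(\lambda_i)$, and let $x^*$ be the unit vector with entries $(\eps'|L_i(0)|)^{1/2}$. If $p$ has degree at most $k-1$ and $p(0)=1$, the Cauchy--Schwarz inequality gives
\[
1=\sum_iL_i(0)p(\lambda_i)\le\|p(J)x^*\|/\eps' .
\]
The vectors $Jx^*,\dots,J^kx^*$ are linearly independent. Orthonormalize them, and use the result as the basis $e_1,\dots,e_k$. In this basis $J$ is tridiagonal and $Jx^*=\omega e_1$. Finally, $|x_k^*|$ is the distance from $x^*$ to the span of $Jx^*,\dots,J^{k-1}x^*$, which equals $\min_p\|p(J)x^*\|\ge\eps'$.
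\end{proof}

\end{document}
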